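# Which Random Shoppers Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Shopper Model of Ieong, Mishra and Sheffet explains context-dependent preferences by a random walk whose steps are drawn from $k$ feature Markov chains with unknown weights. Their learning guarantee takes time exponential in $k$. We determine which models of this kind can be learned efficiently. The patience of a population of shoppers, and the way its tastes vary, are described by a power series $g$ in noncommuting variables. Assuming that juntas are hard to learn, we show that the population can be learned from clicks in polynomial time if and only if $g=ab^{-1}$ for polynomials $a$ and $b$. The optimal time is $k^{\Theta(d)}$, where $d$ is the degree of this fraction. The algorithm needs one click per context and $O(\log k)$ contexts, while the lower bound holds even given exact click probabilities. Thus a shopper who passes through several stages is learnable, but a market with two segments is not. We also settle the learning problem as originally posed: it is NP-hard with three products, and takes time $k^{\Theta(\log(1/\epsilon))}$ when arbitrary predictors are allowed.

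## 1. Introduction

A ranking function that scores each product separately cannot predict that a third product will reverse the preference between two others. Ieong, Mishra and Sheffet (2012), henceforth IMS, introduced the Random Shopper Model (RSM) to predict such flips. Each feature is a Markov chain on the products shown, and a shopper moves by following randomly chosen features. IMS proved that few examples determine the shopper's behavior. To find the weights they offered an exhaustive search, and a fast iteration with no convergence guarantee. They also called for richer models of behavior, including anchoring on the first product seen.

Two questions follow. Can RSM be learned efficiently? If so, how much behavior can be added before learning becomes hard?

Consider two markets for cameras. In the first, every shopper browses for a while with one weighting of the features, and then continues with another. In the second, half of the shoppers use one weighting and half use the other. The two models have the same number of parameters, and click probabilities are easy to compute in both. Yet the first can be learned in polynomial time, and the second cannot unless juntas are easy to learn.

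The reason is algebraic. In the first market, the vector of click probabilities solves a linear system whose coefficients have low degree in the unknown weights. We show that such a system can always be learned. In the second market there is no such system. We show that whenever there is none, an arbitrarily long computation can be hidden inside the walk.

**Contributions** Our main result, stated in Section 2, characterizes the efficiently learnable shoppers and finds the exponent of the running time up to a constant factor. It allows any distribution of patience and any pattern of switching among finitely many tastes. Section 3 gives the algorithm, and Section 4 gives the matching lower bound. Section 5 shows that for a single taste and exponentially decaying patience, the exponent at a given accuracy is the degree of best rational approximation. Section 6 determines the complexity of Problem 2.1 of IMS, in which each example labels only one product.

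## 2. Shopping Styles

We write distributions as row vectors, $e_u$ for the point mass at $u$, and $\mathbf 1$ for the column of ones. A *context* $q$ consists of at most $n$ products, a distribution $s$ on them called the *anchor*, and $k\ge2$ stochastic matrices $T(1),\dots,T(k)$ called *topologies*.

A shopper has $r$ *modes*. Mode $\mu$ has an unknown distribution $w_\mu$ on the features, the same in all contexts, and transition matrix $P_\mu=\sum_i w_\mu(i)T(i)$. A *style* is a probability distribution $g$ on finite words over $[r]$. The shopper draws a product from $s$ and a word $\sigma=\sigma_1\cdots\sigma_t$ from $g$. She takes $t$ steps, the $j$th in mode $\sigma_j$, and clicks where she stops. The vector of click-through rates (CTRs) is

$$p^*[q]=s\,g(P),\qquad g(P)=\sum_\sigma g(\sigma)P_{\sigma_1}\cdots P_{\sigma_t}.$$

We regard a real function $f$ on words as a power series in noncommuting variables $z_1,\dots,z_r$, so that $(ff')(\omega)=\sum_{\omega=\alpha\beta}f(\alpha)f'(\beta)$. A series with finite support is a *polynomial*, and its degree is the length of its longest word. A series with constant term $f(\varnothing)\ne0$ has a two-sided formal inverse. We call $f$ *summable* if $\|f\|=\sum_\sigma|f(\sigma)|$ is finite. On summable series, $f\mapsto f(P)$ respects products, and

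$$\|xf(P)\|_1\le\|f\|\,\|x\|_1. \tag{1}$$

Throughout, $\lambda\in(0,1)$ is a restart probability and $\gamma=1-\lambda$. The stationary distribution of RSM solves $p=\lambda s+\gamma pP_1$ with $s$ uniform. So RSM is the style $G_1$, where $G_\mu=\lambda(1-\gamma z_\mu)^{-1}$.

**The Learning Problem** Fix a style. The learner receives iid pairs $(q,u)$ of a context and a product, drawn from an arbitrary distribution $D$. Each pair comes with one of three kinds of feedback:

- the *label* $p^*_u[q]$;
- a single *click* drawn from $p^*[q]$;
- the whole *CTR vector* $p^*[q]$.

For all weights and all $D$, it must output a predictor $\hat p$ whose error

$$\mathrm{err}_D(\hat p)=\mathbf E_{(q,u)\sim D}\,\big|\hat p_u[q]-p^*_u[q]\big|$$

is at most $\epsilon$ in expectation. The learner is *proper* if $\hat p$ is given by weights. Running time includes evaluating $\hat p$. Real inputs can be read to any precision, at one step per bit.

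**Definition 2.1** (Degree). *The* degree *of a style $g$ is the least $d$ such that $gb=a$ for polynomials $a,b$ of degree at most $d$ with $b(\varnothing)=1$. If there are none, the degree is $\infty$.*

An *$\ell$-junta* is a function $x\mapsto F(x_{i_1},\dots,x_{i_\ell})$ from $\{0,1\}^K$ to $\{0,1\}$. Known algorithms for learning juntas take time $K^{\Omega(\ell)}$ (Mossel et al., 2004; Valiant, 2015). We use the nonuniform form of the usual conjecture that this is necessary.

**Assumption 2.2.** *There is a constant $c>0$ such that, for every fixed $\ell$, no nonuniform algorithm with running time $O(K^{c\ell})$ learns $\ell$-juntas from uniform examples to error $2^{-\ell-3}$ with probability $2/3$.*

**Theorem 2.3** (Main Theorem). *Let $g$ be a style of degree $d\in\{1,2,\dots,\infty\}$.*

*(a) If $d<\infty$, then $g$ can be learned from $O(\kappa^4n^2d\log k/\epsilon^4)$ clicks in time $\mathrm{poly}(k^d,n,\kappa,1/\epsilon)$, where $\kappa$ depends only on $g$.*

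*(b) Under Assumption 2.2, if $g$ can be learned from CTR vectors in time $\psi(n,\epsilon)\,k^{\tau}$ for any function $\psi$, then $\tau\ge cd-1$. This holds even with uniform anchors.*

*Hence, under the assumption, $g$ is learnable from clicks in polynomial time if and only if its degree is finite.*

| Shopper | Style | Degree |
|---|---|---|
| RSM, with any anchor | $G_1$ | $1$ |
| One taste, $d$ distinct restart rates | $\frac1d\sum_j\lambda_j/(1-(1-\lambda_j)z_1)$ | $d$ |
| $d$ stages, each with its own taste | $G_1G_2\cdots G_d$ | $d$ |
| One special step, then browsing | $z_2G_1$ | $1$ |
| Browsing, then one special step | $G_1z_2$ | $\infty$ |
| Two market segments | $(G_1+G_2)/2$ | $\infty$ |
| Poisson patience (heat kernel) | $e^{\theta(z_1-1)}$ | $\infty$ |

*Table 1.* Some styles and their degrees.

We verify Table 1. With one mode, Definition 2.1 is the usual degree of a rational function. The fourth row is already written as a fraction. In the third row, $gb=a$ means $\lambda^db=(1-\gamma z_d)\cdots(1-\gamma z_1)a$, so the degree is $d$.

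In the fifth row, $gb=a$ gives $\lambda z_2b=(1-\gamma z_1)a$. The longest words on the left begin with 2 and those on the right begin with 1, a contradiction.

In the sixth row, all sufficiently long words of $G_1b$ begin with 1, and those of $G_2b$ begin with 2. So if $gb$ is a polynomial, both $G_1b$ and $G_2b$ are. Since $\lambda b=(1-\gamma z_\mu)G_\mu b$, the longest words of $b$ then begin with both 1 and 2, again a contradiction.

## 3. The Learning Algorithm

If $gb=a$, the CTR vector solves the linear system $p\,b(P)=s\,a(P)$. Our algorithm learns this system without finding the weights. Define the *condition number* of the fraction $ab^{-1}$ to be $\kappa=(\|a\|+\|b\|)\,\|b^{-1}\|$. We prove a guarantee that also allows adversarial contexts and an imperfect model.

**Theorem 3.1.** *Let $a,b$ have degree at most $d$, where $d\ge1$, and let $f=ab^{-1}$ have condition number $\kappa<\infty$. Put $N=2\sum_{j=0}^dk^j$. Let contexts $q_1,\dots,q_m$ be chosen adaptively. Suppose that the click in round $t$ has conditional distribution $\pi_t$, which is within $\eta$ in $\ell_1$ of the vector $s\,f(P)$ of context $q_t$. Then the algorithm in Figure 1 runs in time $\mathrm{poly}(N,n,m)$, and its predictions satisfy*

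$$\frac1m\sum_{t=1}^m\mathbf E\|p_t-\pi_t\|_1^2\le\kappa^2n\Big(\eta^2+22\sqrt{\tfrac{\ln N}{m}}\Big).$$

Definition 2.1 does not require $b^{-1}$ to be summable. The next lemma shows that this can always be arranged.

**Lemma 3.2.** *A style of finite degree $d$ can be written as $ab^{-1}$, where $a,b$ have degree at most $d$ and $b^{-1}$ is summable.*

*Proof of Theorem 2.3(a).* Apply Theorem 3.1 to this representation, with $\eta=0$ and iid contexts. Round $t$ defines a predictor that depends only on earlier examples. Output the average of these $m$ predictors. By Jensen's inequality, its expected $\ell_1$ error on the whole CTR vector is at most $\kappa\sqrt{22n}\,(\ln N/m)^{1/4}$. Finally, $\ln N=O(d\log k)$. □

We now describe the algorithm. For a word $\alpha$ over $[k]$, let $T_\alpha$ be the corresponding product of topologies. Given a context, let $M_1,\dots,M_N$ list the stochastic matrices $T_\alpha$ and $\mathbf 1sT_\alpha$ with $|\alpha|\le d$. Define

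$$\mathcal K=\Big\{W\in\mathbb R^{N\times N}:W\succeq0,\ \sum_{i,j}|W_{ij}|\le1\Big\},\qquad Q_W(x,y)=\sum_{i,j}W_{ij}\langle xM_i,\,yM_j\rangle .$$

For $W\in\mathcal K$, the form $Q_W$ is symmetric and positive semidefinite. For one particular $W$, the value $Q_W(p,p)$ is the scaled squared residual of the true linear system.

Substituting a click for $p$ would give a biased estimate of this residual. The algorithm instead predicts by minimizing $Q_W(p,p)$, and uses the click only in the derivative at its own prediction. That derivative is linear both in the click and in $W$.

> Let $1/\rho+1/(2\ln N)=1$, and let $\|W\|_\rho$ be the entrywise norm. For $t=1,\dots,m$:
>
> 1. Let $W_t$ minimize $\sum_{t'<t}L_{t'}(W)+\sqrt{m\ln N}\,\|W\|_\rho^2$ over $\mathcal K$.
> 2. Receive $q_t$, and let $p$ be uniform. While some product $u$ has $Q_{W_t}(p,e_u-p)<-m^{-1/2}$, replace $p$ by $p+\frac12m^{-1/2}(e_u-p)$. Predict $p_t=p$.
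> 3. Receive the click $u_t$, and define $L_t(W)=Q_W(p_t,e_{u_t}-p_t)$ in context $q_t$.

*Figure 1.* The learning algorithm. It needs to know neither the style nor the number of modes.

*Proof of Theorem 3.1.* For a distribution $p$ and $W\in\mathcal K$, we have $0\le Q_W(p,p)\le1$ and $Q_W(e_u-p,e_u-p)\le2$. Each iteration of Step 2 therefore lowers $Q_{W_t}(p,p)$ by at least $1/(2m)$. The loop ends within $2m$ iterations, and whichever product is clicked,

$$L_t(W_t)\ge-m^{-1/2}.\tag{2}$$

Step 1 is follow-the-regularized-leader. Suppose convex losses are $L$-Lipschitz and the regularizer $\Psi\ge0$ is $\sigma$-strongly convex in the same norm. Then its regret against any $W$ is at most $\Psi(W)+mL^2/\sigma$ (Shalev-Shwartz, 2012, Theorem 2.11).

Here $L_t$ is linear with $N^2$ coefficients in $[-1,1]$, so it is $e$-Lipschitz in $\|\cdot\|_\rho$. The function $\|\cdot\|_\rho^2$ is $2(\rho-1)$-strongly convex in this norm, so $\sigma\ge\sqrt{m/\ln N}$. The regret is thus at most $(1+e^2)\sqrt{m\ln N}$. The ellipsoid method finds, in polynomial time, a point of $\mathcal K$ within entrywise $\ell_1$ distance $1/m$ of the minimizer. This adds at most 1 to the regret. Together with (2), every $W\in\mathcal K$ satisfies

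$$-\sum_tL_t(W)\le11\sqrt{m\ln N}.\tag{3}$$

In each context, put

$$\Lambda=\frac{b(P)-\mathbf 1s\,a(P)}{\|a\|+\|b\|}.$$

Expanding each $P_\mu$ as a convex combination of topologies gives $\Lambda=\sum_iv_iM_i$. The vector $v$ has $\|v\|_1\le1$ and does not depend on the context. So $W^*=(v_iv_j)_{i,j}$ lies in $\mathcal K$, and $Q_{W^*}(x,y)=\langle x\Lambda,y\Lambda\rangle$.

Fix a round and let $x=p_t-\pi_t$. Since $\pi_t\mathbf 1=1$ and $fb=a$,

$$\pi_t\Lambda=\frac{(\pi_t-sf(P))\,b(P)}{\|a\|+\|b\|},$$

so $\|\pi_t\Lambda\|_2\le\eta$ by (1). Averaging over the click,

$$-\mathbf E\,L_t(W^*)=\langle x\Lambda+\pi_t\Lambda,\;x\Lambda\rangle\ge\tfrac12\|x\Lambda\|_2^2-\tfrac12\eta^2.\tag{4}$$

Since $x\mathbf 1=0$, we have $x=(\|a\|+\|b\|)\,x\Lambda\,b^{-1}(P)$. Hence $\|x\|_1\le\kappa\sqrt n\,\|x\Lambda\|_2$ by (1). Summing (4) over the rounds and applying (3) proves the theorem. □

It remains to prove Lemma 3.2. The argument is a form of Euclidean division.

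*Proof of Lemma 3.2.* Take any $b_0$ with constant term 1 such that $b_0$ and $gb_0$ are polynomials of degree at most $d$. Let $U_j$ be the space of summable series $f$ for which $fb_0$ is a polynomial of degree at most $j$. Then $1,g\in U_d$, and $U_{-1}=\{0\}$ because $b_0$ is invertible. Let $j_0\le d$ be the least index for which $U_{j_0}$ contains a series with nonzero constant term. Choose $\phi\in U_{j_0}$ with $\phi(\varnothing)=1$.

We show by induction on $j$ that every $f\in U_j$ equals $a_f\phi$ for a polynomial $a_f$ of degree at most $j$. This is clear for $j=-1$. For $j\ge0$, put $f'=f-f(\varnothing)\phi$. Either $f(\varnothing)=0$ or $j\ge j_0$, so $f'\in U_j$.

As $f'$ has no constant term, $f'=\sum_\mu z_\mu f_\mu$ with each $f_\mu$ summable. The terms of $f'b_0=\sum_\mu z_\mu(f_\mu b_0)$ have disjoint supports, so $f_\mu\in U_{j-1}$. Hence

$$f=\Big(f(\varnothing)+\sum_\mu z_\mu a_{f_\mu}\Big)\phi,$$

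which completes the induction.

Taking $f=1$ and $f=g$ gives $1=b\phi$ and $g=a\phi$, with $a,b$ of degree at most $d$. Thus $b^{-1}=\phi$ is summable and $g=ab^{-1}$. □

## 4. Hardness of Learning

A walk can evaluate a junta by reading one relevant bit at each step. The difficulty is that some shoppers stop halfway, and their clicks reveal the bits one at a time. We cancel these clicks by starting other shoppers at carefully chosen distances from the computation.

**Definition 4.1** (Signal). *A* signal of depth $\ell\ge1$ *is a finitely supported function $h$, from words of length at least $\ell$ to $[-1,1]$, such that $H(\varnothing)>0$, where*

$$H(\beta)=\sum_\alpha h(\alpha\beta)\,g(\alpha).$$

*It is* silent *if $H(\beta)=0$ whenever $0<|\beta|<\ell$.*

Let $V$ be the set of nonempty suffixes of words in the support of $h$. Put

$$n_h=4^\ell|V|+4,\qquad \epsilon_h=\frac{H(\varnothing)}{2^{10}\,6^{\ell}\,n_h^2}.$$

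**Theorem 4.2.** *Let $h$ be a signal of depth $\ell$ for $g$, and let $\tau<c\ell-1$. Under Assumption 2.2, $g$ cannot be learned from labels to error $\epsilon_h$ in time $O(k^\tau)$, even on contexts with uniform anchors and at most $n_h$ products. If $h$ is silent, the same holds for learning from CTR vectors.*

Theorem 2.3(b) follows from this theorem and the next claim, since $n_h$ and $\epsilon_h$ do not depend on $k$.

**Claim 4.3.** *A style of degree at least $\ell$ has a silent signal of depth $\ell$.*

*Proof.* Work in the finite-dimensional space of polynomials $b$ of degree less than $\ell$. Suppose $(gb)(\omega)=0$ for all $|\omega|\ge\ell$. Then $b(\varnothing)=0$, since otherwise $g$ would have degree less than $\ell$. So the functional $b\mapsto b(\varnothing)$ is a finite linear combination of the functionals $b\mapsto(gb)(\omega)$:

$$b(\varnothing)=\sum_{|\omega|\ge\ell}h(\omega)\,(gb)(\omega)=\sum_{|\beta|<\ell}H(\beta)\,b(\beta)\qquad\text{for all }b.$$

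Thus $H(\varnothing)=1$, and $H(\beta)=0$ for $0<|\beta|<\ell$. Rescale $h$ to take values in $[-1,1]$. □

Theorem 4.2 rests on the following simulation.

**Lemma 4.4** (Main Lemma). *Fix a signal $h$ of depth $\ell$ and $F:\{0,1\}^\ell\to\{0,1\}$. There are a set of $n\le n_h$ products including $A$ and $B$, a vector $\bar p$, a number $\Delta\ge H(\varnothing)3^{-\ell}n_h^{-2}$, and a finite list of matrices, with the following properties for every $K$.*

*(i) Each $x\in\{0,1\}^K$ has a context $q(x)$ with uniform anchor and $k=r\ell K$. Each of its topologies is selected from the list by one bit of $x$.*

*(ii) For every junta $y(x)=F(x_{i_1},\dots,x_{i_\ell})$ there are weights for which $p_A^*[q(x)]=\bar p_A+\Delta\,y(x)$ for all $x$.*

*(iii) If $h$ is silent, these weights give $p^*[q(x)]=\bar p+\Delta\,y(x)\,(e_A-e_B)$.*

*Proof of Theorem 4.2.* Suppose a learner exists, and assume first that $F$ is known. The lemma converts each example $(x,y(x))$ into the pair $(q(x),A)$ with its correct feedback. This uses finitely many real constants. We take as advice as many of their digits as the learner has time to read.

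Threshold $\hat p_A[q(x)]$ at $\bar p_A+\Delta/2$. The resulting hypothesis has expected error at most $2\epsilon_h/\Delta\le2^{-\ell-9}$. By Markov's inequality, its error is at most $2^{-\ell-5}$ with probability at least $15/16$.

As $F$ is unknown, we try all $2^{2^\ell}$ candidates, cutting off each run at the time bound. A constant number of fresh examples then selects a hypothesis of error at most $2^{-\ell-3}$, with overall probability at least $2/3$. The total time is $\tilde O(K^{\tau+1})=O(K^{c\ell})$, contradicting the assumption. □

*Proof of Lemma 4.4.* A *cell* is a pair $(\beta,I)$ with $\beta\in V$, $I\subseteq[\ell]$ and $|I|=\max(\ell-|\beta|,0)$. Here $\beta$ lists the modes the shopper must still use, and $I$ records the bits she has read. There is a product $(\beta,I,\zeta)$ for each cell and each *register* $\zeta\in\{0,1\}^\ell$. There are also products $A$, $B$ and $\bot$. Let $n_0$ be the number of products so far.

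The features are the triples $(\mu,j,i)\in[r]\times[\ell]\times[K]$. Every feature sends $A$, $B$ and $\bot$ to $\bot$. Feature $(\mu,j,i)$ sends $(\beta,I,\zeta)$ to $\bot$ unless $\beta=\mu\beta'$ for some word $\beta'$ and $j\notin I$. If both conditions hold, let $\zeta'$ be $\zeta$ with $x_i$ added modulo 2 to coordinate $j$. The destination is then

- $(\beta',\varnothing,\zeta)$, if $|\beta|>\ell$;
- $(\beta',I\cup\{j\},\zeta')$, if $1<|\beta|\le\ell$;
- $A$ or $B$, according as $F(\zeta')$ is 1 or 0, if $|\beta|=1$.

Let $w_\mu$ be uniform on the $\ell$ features $(\mu,j,i_j)$. Call a quantity *fixed* if it does not depend on $K$, $x$ or $i_1,\dots,i_\ell$.

Let $s_0$ be uniform on the $n_0$ products. The law of the walk on cells is fixed. Given the starting cell and the features chosen, the register is only translated, so a uniform register stays uniform. Hence $s_0\,g(P)$ is fixed.

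Next define a signed measure by

$$\delta(\omega,\varnothing,\zeta)=\frac{h(\omega)}{n_0}\big(\mathbb 1[\zeta=0]-2^{-\ell}\big)$$

for $\omega$ in the support of $h$, and zero elsewhere. Then $s_1=s_0+\delta$ is a distribution.

A shopper starting at $(\omega,\varnothing,\zeta)$ can stop in the cell $(\beta,I)$ only if $\omega=\alpha\beta$ for some $\alpha$. She does so exactly when her word is $\alpha$ and the indices $j$ drawn in her last $|I|$ steps form the set $I$. This has probability $g(\alpha)\,|I|!/\ell^{|I|}$. Her register is then $\zeta\oplus\xi_I$, where $\xi_I$ has entry $x_{i_j}$ for $j\in I$ and zero elsewhere. Summing over starting points,

$$(\delta g(P))(\beta,I,\zeta)=\frac{H(\beta)}{n_0}\cdot\frac{|I|!}{\ell^{|I|}}\big(\mathbb 1[\zeta=\xi_I]-2^{-\ell}\big).\tag{5}$$

The same count with $\beta=\varnothing$ and $I=[\ell]$ gives

$$(\delta g(P))(A)=-(\delta g(P))(B)=\frac{H(\varnothing)}{n_0}\cdot\frac{\ell!}{\ell^\ell}\Big(y(x)-\Pr_\zeta[F(\zeta)=1]\Big).\tag{6}$$

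The entries in (5) and (6) sum to zero, as do those of $\delta$. So $(\delta g(P))(\bot)=0$. If $|\beta|\ge\ell$, then $I=\varnothing$ and (5) is fixed. If $|\beta|<\ell$ and $h$ is silent, then (5) vanishes.

To make the anchor uniform, add one product $\star$ with no incoming edges, whose row in each topology $T$ is $s_1T$. A shopper starting at $\star$ behaves like one starting from $s_1$, unless her word is empty. With the uniform anchor on all $n=n_0+1\le n_h$ products,

$$p^*=s_0\,g(P)+\tfrac1n\,\delta g(P)+\tfrac1n\,g(\varnothing)(e_\star-s_1).$$

The lemma follows with $\Delta=H(\varnothing)\,\ell!/(\ell^\ell\,n\,n_0)$, since $\ell!/\ell^\ell\ge3^{-\ell}$. □

If $F$ is balanced, $A$ is preferred to $B$ exactly when $y(x)=1$. So the hard task is to predict a single preference flip.

A statistical query about our examples is also a statistical query about $(x,y(x))$. Taking $F$ to be parity, the lower bound of Blum et al. (1994) shows, without any assumption, that a statistical query learner needs $k^{\Omega(\ell)}$ queries or tolerance $k^{-\Omega(\ell)}$.

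## 5. Approximate Fractions

A style of infinite degree may be close to a fraction of low degree. For a single mode, we show that such approximations account for everything an algorithm can achieve.

In this section $r=1$, words are identified with their lengths, $g\neq1$, and $\sum_tg(t)R^{4t}<\infty$ for some $R>1$. Constants may depend on $g$. Let $d(\epsilon)$ be the least degree of a rational function $f$ with $\|g-f\|\le\epsilon$. Truncating $g$ shows that $d(\epsilon)=O(\log(1/\epsilon))$.

**Theorem 5.1.** *There is a constant $C$ such that the following holds for all small $\epsilon$, on contexts with at most $1/\epsilon$ products. The style $g$ can be learned from clicks in time $(k^{d(\epsilon^C)}/\epsilon)^C$. Under Assumption 2.2, it cannot be learned from CTR vectors in time $O(k^\tau)$ for any $\tau<c\,d(\epsilon^{1/C})-1$.*

For example, the best rational approximation of degree $d$ to the exponential on a disc has error $d^{-\Theta(d)}$ (Trefethen, 1984). Since $\|\cdot\|$ dominates the supremum norm on the unit disc, and truncation has error $d^{-\Omega(d)}$, the exponent for the heat kernel is $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$.

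Both bounds use an approximate version of Lemma 3.2.

**Lemma 5.2.** *Let $b\ne0$ have degree at most $d$, and let $0<\delta<1$. Suppose $|(gb)(t)|\le\delta\|b\|$ for $d<t\le\log_R(1/\delta)$. Then some fraction $f$ of degree at most $d$ has condition number $2^{O(d+1)}$ and satisfies $\|g-f\|\le2^{O(d+1)}\delta^{1/4}$.*

*Proof of Theorem 5.1.* For the upper bound, let $\delta=\epsilon^C$, and let $a/b$ attain $d=d(\delta)$. Then $\|gb-a\|\le\delta\|b\|$, so Lemma 5.2 applies. If $d\le\log(1/\epsilon)$ and $C$ is large, it gives a fraction $f$ with $\kappa=\mathrm{poly}(1/\epsilon)$ and $\kappa\sqrt n\,\|g-f\|\le\epsilon/2$. If $d>\log(1/\epsilon)$, a truncation of $g$ of degree $O(\log(1/\epsilon))=O(d)$ has the same properties. Apply Theorem 3.1 with $\eta=\|g-f\|$, and average the predictors.

For the lower bound, let $\epsilon'=\epsilon^{1/C}\le1/2$ and $\ell=d(\epsilon')=O(\log(1/\epsilon'))$. We may assume $\ell\ge1$. Let $\delta$ be a constant power of $\epsilon'$, so small that the error in Lemma 5.2 at degree $\ell-1$ is at most $\epsilon'$. Put $t_0=\log_R(1/\delta)$. By the minimality of $\ell$, every $b$ of degree less than $\ell$ with constant term 1 satisfies

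$$\max_{\ell\le t\le t_0}|(gb)(t)|>\delta .$$

By linear programming duality, there is an $h$ supported on $[\ell,t_0]$, with $\|h\|\le1$, such that all these $b$ satisfy

$$\sum_{j<\ell}H(j)\,b(j)=\sum_th(t)\,(gb)(t)\ge\delta .$$

The coefficients $b(1),\dots,b(\ell-1)$ are unconstrained. So $h$ is a silent signal with $H(\varnothing)\ge\delta$. Both $n_h$ and $1/\epsilon_h$ are polynomial in $1/\epsilon'$, and hence at most $1/\epsilon$ for large $C$. Apply Theorem 4.2. □

*Proof of Lemma 5.2.* Scale so that $\|b\|=1$, and let $\lesssim$ hide factors $2^{O(d+1)}$. Write $gb=a+E$, where $E$ collects the terms of degree above $d$. The tail condition gives $|E(t)|\lesssim R^{-4t}$. Combined with the hypothesis, this gives

$$|E(t)|\lesssim\min(\delta,R^{-4t})\le\delta^{1/4}R^{-3t}\qquad\text{for all }t.$$

So the analytic function $E$ satisfies $|E|\lesssim\delta^{1/4}$ on the circle $|z|=R^2$.

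Factor $b=b_0b_1$, where $b_1$ has constant term 1 and collects the roots of modulus greater than $R$. Then $\|b_1\|\le2^d$ and $\|b_1^{-1}\|\le(1-1/R)^{-d}$. It follows that $\|b_0\|\ge2^{-d}$, so the leading coefficient of $b_0$ has modulus at least $(2+2R)^{-d}$. The roots of $b_0$ are at distance at least $R^2-R$ from the circle, so $1/|b_0|\lesssim1$ there.

Now $gb_1=a/b_0+E/b_0$, and the Laurent series of $a/b_0$ on $|z|>R$ has no power above $d$. Cauchy's estimate gives $|(gb_1)(t)|\lesssim\delta^{1/4}R^{-2t}$ for $t>d$. Let $a_1$ be the truncation of $gb_1$ at degree $d$, so that $\|a_1\|\le2^d$. Then $f=a_1b_1^{-1}$ has both properties. □

## 6. The Random Shopper Problem

Problem 2.1 of IMS asks for a proper learner of RSM from labels. RSM has degree 1 and condition number $2/\lambda$, so it can be learned from clicks in polynomial time. The exact probability of one designated product turns out to be much less useful than one random click.

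**Theorem 6.1.** *Fix a rational $\lambda\in(0,1)$, and consider learning RSM from labels.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, there is no proper learner running in time $\mathrm{poly}(k,1/\epsilon)$. This holds even for three products and the rank-based topologies used in the experiments of IMS.*

*(b) There is an improper learner running in time $\mathrm{poly}(n)\,k^{O(\log(1/\epsilon))}$. Under Assumption 2.2, none runs in time $\psi(n,\epsilon)\,k^{o(\log(1/\epsilon))}$, for any function $\psi$.*

*Proof of (b).* Truncate the walk after $d=\lceil\lambda^{-1}\ln(2/\epsilon)\rceil$ steps. The label is then within $\epsilon/2$ of $\sum_{|\alpha|\le d}v_\alpha(sT_\alpha)_u$, for a vector $v$ with $\|v\|_1\le1$ that does not depend on the example. Stochastic gradient descent on the absolute loss competes with $v$ to within $\epsilon/2$ in time $\mathrm{poly}(k^d,n,1/\epsilon)$.

For the lower bound, let $h$ be the indicator of the word of length $\ell$. Then $H(\varnothing)=\lambda\gamma^\ell$ and $|V|=\ell$, so $\epsilon_h=2^{-O(\ell)}$. Apply Theorem 4.2. □

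*Proof of (a).* IMS give the edge from $u$ to $v$ the weight $n+\mathrm{rank}(v)-\mathrm{rank}(u)$ and normalize the rows. Take $n=3$ and $\chi\in\{\pm1\}^k$. Let feature $i$ give the products the ranks $(1,2,3)$ if $\chi_i=1$, and $(2,1,3)$ otherwise. With $t=\langle w,\chi\rangle$, the combined topology is

$$P=\frac1{72}\begin{pmatrix}21-3t&20+4t&31-t\\20-4t&21+3t&31+t\\18-6t&18+6t&36\end{pmatrix}.$$

Stationarity gives

$$(72-\gamma)(p_2-p_1)=\gamma t(7+5p_3),\qquad 72p_3=24\lambda+\gamma\big(31+5p_3+t(p_2-p_1)\big),$$

and therefore

$$7+5p_3=\frac{624}{72-5\gamma-5\gamma^2t^2/(72-\gamma)}.$$

So $p_3$ is a function of $t^2$ whose derivative is bounded below by a positive constant. A label on product 3 thus specifies $|t|$, and a label error of $\epsilon$ changes $|t|$ by $O(\sqrt\epsilon)$.

We reduce from the NP-complete problem of 2-coloring $[K]$ so that no triple in a given list is monochromatic (Lovász, 1973). We may assume that $K\ge3$ is odd. Use features $i^+$ and $i^-$ for each $i\in[K]$, and write $\sigma_i=w(i^+)+w(i^-)$ and $y_i=w(i^+)-w(i^-)$. Create the following examples.

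- For each $i$, a context with $t=1-2\sigma_i$, labeled to specify $|t|=1-2/K$.
- For each singleton or listed triple $S$, a context with $t=\sum_{i\in S}y_i+\sum_{i\notin S}\pm\sigma_i$, labeled to specify $|t|=1/K$. The second sum has equally many signs of each kind.

Given a valid coloring, put weight $1/K$ on $i^+$ or $i^-$ according to the color of $i$. These weights produce all the labels exactly.

Conversely, suppose that $w$ meets every specified value of $|t|$ to within $\theta=1/(10K^2)$. Each $\sigma_i$ is within $\theta/2$ of $1/K$ or of $1-1/K$. The second case is impossible, since $\sum_i\sigma_i=1$ and $K\ge3$. Hence $|\sum_{i\in S}y_i|$ is within $K\theta=0.1/K$ of $1/K$ for every singleton and listed triple $S$. If the three values $y_i$ in a triple had the same sign, their sum would have modulus at least $2.7/K$. So the signs of the $y_i$ form a valid coloring.

Run a proper learner on the uniform distribution over these examples, with $\epsilon$ a sufficiently small inverse polynomial in $K$. If a valid coloring exists, then with probability at least $2/3$ the returned weights meet every specified value to within $\theta$, and we read off a coloring. Since we can check the coloring, $\mathrm{NP}=\mathrm{RP}$. □

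**Discussion** The lower bounds concern worst-case distributions of contexts, so they are consistent with the empirical success reported by IMS. The constant accuracy at which Theorem 2.3(b) applies may be very small. Also, our algorithm predicts CTRs, and hence flips, but does not return feature weights.

## 7. Related Work

**Learning Random Walks:** The closest work is that of IMS, from whom we take the model and the error measure. Backstrom and Leskovec (2011) fit the edge weights of a walk by local optimization. Bogolubsky et al. (2016) prove convergence to stationary points for supervised PageRank. Both normalize edges after weighting the features, so their models differ from ours. Kumar et al. (2015) and Dettmer and Berg (2018) fit a chain to a single stationary distribution, whereas our contexts need never repeat. Regression on products of topologies, as in Theorem 6.1(b), follows Lao and Cohen (2010). Styles with one mode are the damping functions of Baeza-Yates et al. (2006), and include the heat kernel of Chung (2007).

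**Context-Dependent Choice:** Ragain and Ugander (2016) also model choice as a stationary distribution, which they fit by maximizing a nonconcave likelihood. Seshadri et al. (2019) obtain learning guarantees for a logit model with pairwise context effects.

**Learning Implicit Models:** Our algorithm learns a quadratic program from noisy observations of its solution. Aswani et al. (2018) show that such inverse problems are NP-hard in general, and that standard convex estimators based on residuals are inconsistent. Online methods were given by Bärmann et al. (2017) and Dong et al. (2018). Choosing a prediction that satisfies (2) for every outcome is the idea of defensive forecasting (Vovk et al., 2005), and Step 2 is a Frank–Wolfe iteration. We apply these ideas to a semidefinite lifting of the normal equations.

**Hardness of Learning:** Embedding a hard function in a finite-state machine goes back to Kearns and Valiant (1994), and to Mossel and Roch (2006) for hidden Markov models. Our setting differs in that every state is a product whose click probability is revealed. Vardi (2026) gives lattice-based evidence for the hardness of learning juntas.

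**Noncommutative Series:** With one mode, Claim 4.3 is a form of Kronecker's criterion for rationality. The division in Lemma 3.2 is modeled on the weak algorithm of Cohn (1985). The two-segment example reflects the classical fact that noncommuting polynomials need not have a common right multiple, so fractions cannot always be added. See Berstel and Reutenauer (2011).

## 8. Future Work

We showed that the complexity of learning a random shopper is governed by the degree of one fraction. It is natural to ask whether Theorem 5.1 extends to several modes. This would require a noncommutative substitute for the factorization in Lemma 5.2.

Real markets do contain segments, so it would be useful to know which additional data make them learnable. Our lower bound uses only aggregate CTRs, and does not rule out learning from several clicks by the same shopper. It also leaves open the complexity of improper learning when the topologies must come from rankings. Finally, we have assumed that patience does not depend on the products seen. Shoppers who stop when satisfied fall outside our characterization.
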